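\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\red}{\mathsf{red}}
\newcommand{\tO}{\tilde{O}}

\title{HyperCube First: A Short Proof of the $\kappa$-Join Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data must a machine receive when $p$ machines evaluate a join of $n$ tuples in a constant number of rounds? Frisk, Fan and Koutris proved that load $\tO(n/p^{1/\kappa})$ suffices for every fixed query when $n\ge p^3$, where $\kappa$ is the reduced quasi vertex-cover of the query. We give a short, self-contained proof of their theorem. We keep their rule for growing the HyperCube shares, but need no degree uniformization and no analysis of intermediate relations. The reason is that, after hashing, a machine sees only polylogarithmically many heavy values, so it can list the tuples it may be missing and ask for them. The resulting randomized algorithm takes five rounds, is always correct, and meets the load bound with high probability whenever $n\ge p^2$.
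\end{abstract}

\section{Introduction}

In the \emph{massively parallel computation} (MPC) model~\cite{steps}, $p$ machines share an input of size $n$ and communicate in synchronous rounds. The \emph{load} of an algorithm is the largest amount of data that one machine receives in one round. A basic problem is to find the least load at which a given join can be evaluated in a constant number of rounds.

For one round, the answer is $n/p^{1/\psi^*}$ up to logarithmic factors, where $\psi^*$ is the edge quasi-packing number~\cite{oneround}. Further rounds bring the load down to $\tO(n/p^{1/\rho^*})$, with $\rho^*$ the fractional edge cover number, for binary relations~\cite{binary} and for acyclic queries~\cite{hu,tao}. Bounds for arbitrary queries were given by Qiao and Tao~\cite{qiaotao} and by Aamer and Ketsman~\cite{pac}. Frisk, Fan and Koutris~\cite{kjoin} then matched or improved all of these with one algorithm, $\kappa$-Join. For $n\ge p^3$ it has load $\tO(n/p^{1/\kappa})$, where $\kappa\geq 1$ is a hypergraph measure that they introduced.

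\paragraph{Our Contributions}
We give a simpler proof of the theorem of~\cite{kjoin}, by way of a simpler algorithm. For every fixed join query and $n\ge p^{1+1/\kappa}$, the algorithm computes the join in five rounds, with load $\tO(n/p^{1/\kappa})$ with high probability (Theorem~\ref{thm:main}). This range includes all $n\ge p^2$. The argument uses two short lemmas and two standard facts about hashing, and we prove all four.

\paragraph{Technical Overview}
Fix the HyperCube shares, and call any restriction of an input tuple a \emph{piece}. The \emph{weight} of a piece is its degree times the product of the shares of its variables. Once skewed pieces are discarded, the pieces that hash to any one machine have total weight $\tO(n)$. We use this bound at two thresholds. Only $\tO(n/p^{1/\kappa})$ of these pieces have weight $\Omega(p^{1/\kappa})$, so the machine can receive them all. Only $\tO(1)$ of them have weight at least $n$; these are the \emph{heavy} pieces.

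We try polylogarithmically many share vectors in parallel. For each output tuple $t$, one of them has the following property: every input tuple that contributes to $t$ can be assembled from one received piece and some values from heavy pieces. A machine can assemble only $\tO(n/p^{1/\kappa})$ tuples in this way, so it looks all of them up.

\paragraph{Comparison to State of the Art}
The proof in~\cite{kjoin} is the only earlier one we know. We take two ideas from it. The first is to grow the shares along vertex covers of the reduced hypergraph on the variables that are not yet heavy. The second is to recover a relation from a \emph{guard} relation together with heavy values. Our Lemma~\ref{lem:shares} is a discrete version of Algorithm~2 and Lemmas~4.9--4.11 of that paper, applied to a single output tuple.

The simplification comes from reversing the order of operations. $\kappa$-Join joins all heavy projections into a global heavy relation, joins this with each guard, applies semijoins, and runs HyperCube last. It must therefore show that the intermediate relations, which may be polynomially larger than the input, hash evenly. This takes three steps:
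\begin{enumerate}
\item a recursive partition that uniformizes the degrees of the input~\cite[Section~4.1]{kjoin};
\item a bound on the conditional degrees of the heavy relation~\cite[Section~4.3]{kjoin};
\item bounds on the sizes and degrees of the intermediate relations~\cite[Section~4.5]{kjoin}.
\end{enumerate}
We run HyperCube first, on pieces of the input, and Lemma~\ref{lem:weight} replaces all three steps. We also obtain guards by a direct induction, where~\cite{kjoin} builds an ordering of the relations. We make no attempt to optimize the polylogarithmic factor.

\paragraph{Other Related Work}
HyperCube is due to Afrati and Ullman~\cite{shares}. Beame, Koutris and Suciu analyzed it under degree conditions~\cite[Lemma~3.2]{cost}. Lemma~\ref{lem:hash} is a multiset variant of their bound, and we prove it by a moment computation familiar from upper tails for subgraph counts~\cite{jor}. Lemma~\ref{lem:sum} is a form of the standard \textsf{sum-by-key} primitive~\cite{similarity}. Running HyperCube with several share vectors at once appears in~\cite{oneround}. Joglekar and R\'e~\cite{degree} run it on projections of a uniformized input and apply semijoins afterwards, with a different cost guarantee.

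\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes notation and states the two standard facts, which are proved in Appendix~\ref{sec:missing}. Section~\ref{sec:upper} contains the algorithm and its analysis.

\section{Preliminaries}
\label{sec:prelim}

A \emph{join query} $Q$ has a hypergraph $\mH=(V,E)$, whose edges are nonempty and cover the set of variables $V\neq\emptyset$, and one relation $R_e$ with schema $e$ for each $e\in E$. A tuple over $U\subseteq V$ assigns a value to each variable of $U$, and $t[W]$ denotes the restriction of a tuple $t$ to $W$. The \emph{output} of $Q$ is the set of tuples $t$ over $V$ such that $t[e]\in R_e$ for all $e\in E$. The relations contain at most $n$ tuples in total, called \emph{input tuples}. We regard $\mH$ as fixed, and $\tO$ hides factors polylogarithmic in $n$.

\paragraph{Hypergraphs and Measures}
A \emph{fractional vertex cover} assigns nonnegative numbers to the vertices so that their sum over each edge is at least $1$. The least possible total is denoted by $\tau^*$. For $S\subseteq V$, the hypergraph $\red(\mH[S])$ has vertex set $S$, and its edges are the inclusion-maximal sets among the nonempty sets $e\cap S$, $e\in E$.

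\begin{definition}[\cite{kjoin}]
The \emph{reduced quasi vertex-cover} of $\mH$ is
$\kappa=\max_{S\subseteq V}\tau^*(\red(\mH[S]))$.
\end{definition}

Taking $|S|=1$ shows that $\kappa\ge1$. For each $S\subseteq V$ we fix a minimum fractional vertex cover $v^S$ of $\red(\mH[S])$, extended by zero outside $S$. Thus $\sum_{x}v^S_x\le\kappa$.

\paragraph{The MPC Model}
There are $p\le n$ machines, each starting with $O(n/p)$ input tuples. They know $n$ and $p$ and have common random bits. Local computation is free. Load is measured in words, each of which holds a value or a counter. An algorithm is correct if the union of the tuples reported by the machines is the output of $Q$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-\gamma}$, for any constant $\gamma$ chosen in advance.

\paragraph{The HyperCube Algorithm}
A \emph{share vector} $s$ gives each variable $x$ a real number $s_x\ge1$. We write $s(U)=\prod_{x\in U}s_x$. The \emph{cells} of $s$ are the points of the grid $\prod_{x\in V}\{1,\dots,\lfloor s_x\rfloor\}$. If $s(V)\le p$, we place each cell on its own machine. For each $x$, let $h_x$ be an independent, uniformly random function from values to $\{1,\dots,\lfloor s_x\rfloor\}$. A tuple $a$ over $U$ \emph{lands} in the cell $c$ if $h_x(a[x])=c_x$ for all $x\in U$.

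\begin{lemma}[Hashing]\label{lem:hash}
Let $B$ be a multiset of tuples over $U$. Suppose that for every $W\subseteq U$ and every tuple $b$ over $W$, at most $N/s(W)$ members of $B$ restrict to $b$. Then, for each cell, w.h.p.\ $\tO(N/s(U))$ members of $B$ land in it.
\end{lemma}

\begin{lemma}[Sum-by-key]\label{lem:sum}
Suppose that each machine lists at most $M$ distinct keys of $O(1)$ words, each with a count. In two rounds, each machine can learn, for every key on its list, the total count of that key and the first machine that lists it. The answers are always correct, and the load is $\tO(M+p)$ w.h.p.
\end{lemma}

\section{Upper Bound}
\label{sec:upper}

Let $\ell=\lfloor(\log_2p)/\kappa\rfloor$ and $\lambda=2^\ell$. Then $p^{1/\kappa}/2<\lambda\le p^{1/\kappa}\le n$, so our target load is $\tO(n/\lambda)$.

\subsection{Pieces and Weights}

A \emph{piece} is the restriction of an input tuple to a subset of its variables. The \emph{degree} $d(a)$ of a piece $a$ is the number of input tuples, in all relations together, of which $a$ is a restriction. Thus $1\le d(a)\le n$.

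\begin{definition}
Under a share vector $s$, the \emph{weight} of a piece $a$ over $U$ is $d(a)\cdot s(U)$. The piece is
\begin{itemize}
\item \emph{heavy} if its weight is at least $n$;
\item \emph{balanced} if each of its restrictions, including $a$ itself, has weight at most $2^\kappa n$.
\end{itemize}
\end{definition}

A piece can be both heavy and balanced. Balance plays the role of consistency in~\cite{kjoin}, but it is a property of one piece and requires nothing of the rest of its relation.

\subsection{Share Vectors}

Every chain $V\supseteq L_0\supseteq L_1\supseteq\dots\supseteq L_{\ell-1}$ defines a share vector by
\[
s_x=\prod_{i=0}^{\ell-1}2^{v^{L_i}_x}.
\]
Let $\mS$ be the set of these vectors; it does not depend on the data. Each $s\in\mS$ has $s(V)\le2^{\kappa\ell}\le p$. A chain is determined by how many of its sets contain each variable, so $|\mS|\le(\ell+1)^{|V|}=\tO(1)$.

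The \emph{pieces of} an output tuple $t$ are the pieces $t[U]$ with $U$ contained in an edge. We show that every output tuple is served by some vector in $\mS$.

\begin{lemma}\label{lem:shares}
For every output tuple $t$ there is an $s\in\mS$ under which the following hold, where $L$ is the set of variables that occur in no heavy piece of $t$.
\begin{enumerate}
\item Every piece of $t$ is balanced.
\item For every $e\in E$ with $e\cap L\ne\emptyset$, there is an $f\in E$ with $e\cap L\subseteq f$ and $s(f)\ge\lambda$.
\end{enumerate}
\end{lemma}

Following~\cite{kjoin}, we call $f$ a \emph{guard} of $e$.

\begin{proof}
Start with $s^0=(1,\dots,1)$. Given $s^i$, let $L_i$ be the set of variables that occur in no heavy piece of $t$ under $s^i$, and put
\[
s^{i+1}_x=s^i_x\cdot2^{v^{L_i}_x}.
\]
Weights never decrease, so $L_{i+1}\subseteq L_i$. Hence $s=s^\ell$ belongs to $\mS$, and $L=L_\ell$.

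\textbf{(1)} Initially all weights are at most $n$. In step $i$, a heavy piece of $t$ has no variable in $L_i$, so its weight does not change. Any other piece of $t$ has weight below $n$, and this weight is multiplied by at most $2^\kappa$. So no piece of $t$ ever has weight above $2^\kappa n$. Restrictions of pieces of $t$ are again pieces of $t$, so all of them are balanced.

\textbf{(2)} We show by induction on $i$ that every nonempty set $e\cap L_i$, $e\in E$, lies in some $f\in E$ with $s^i(f)\ge2^i$. For $i=0$, take $f=e$. Now suppose that $e\cap L_{i+1}$ is nonempty. It lies in $e\cap L_i$, and hence in an edge $g=e'\cap L_i$ of $\red(\mH[L_i])$. The induction hypothesis for $e'$ gives an $f\in E$ with $g\subseteq f$ and $s^i(f)\ge2^i$. The cover $v^{L_i}$ sums to at least $1$ over $g$, and therefore over $f$. Thus $s^{i+1}(f)\ge2^{i+1}$.
\end{proof}

\begin{example}\label{ex:triangle}
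We adapt the triangle example of~\cite{kjoin}. The edges are $\{x,y\}$, $\{y,z\}$ and $\{z,x\}$, and $\kappa=3/2$. Let $p$ be a power of $64$, so that $\lambda=p^{2/3}$. Suppose that $t[x]$ has degree $n/p^{1/6}$, and that all other nonempty pieces of $t$ have degree below $n/p$. The first $\ell/2$ steps use the cover $(\frac12,\frac12,\frac12)$, after which $t[x]$ is heavy. The other steps use $v^{\{y,z\}}$, say $(0,\frac12,\frac12)$. We end with $s=(p^{1/6},p^{1/3},p^{1/3})$, and $\{y,z\}$ guards all three edges.
\end{example}

\subsection{One Key Lemma}

The next lemma bounds both what a cell receives and what it asks for.

\begin{lemma}\label{lem:weight}
W.h.p., for every $s\in\mS$ and every cell of $s$, the balanced pieces that land in the cell have total weight $\tO(n)$.
\end{lemma}

\begin{proof}
Fix $s$, a cell, and $U\subseteq V$. Let $B$ contain $d(a)$ copies of each balanced piece $a$ over $U$. Suppose that some member of $B$ restricts to the tuple $b$ over $W\subseteq U$. An input tuple has at most one restriction to $U$, so at most $d(b)$ members of $B$ restrict to $b$. Since $b$ is a restriction of a balanced piece, $d(b)\le2^\kappa n/s(W)$.

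Lemma~\ref{lem:hash} therefore applies with $N=2^\kappa n$. W.h.p., the degrees of the balanced pieces over $U$ that land in the cell sum to $\tO(n/s(U))$, so their weights sum to $\tO(n)$. Take a union bound over the $\tO(p)$ choices of $s$, the cell and $U$, and sum over $U$.
\end{proof}

\subsection{The Algorithm}

There are three phases, which take two rounds, one round and two rounds. All $s\in\mS$ are handled in parallel, so a machine hosts at most $|\mS|$ cells.

\paragraph{1-Degrees}
Each machine lists all restrictions of its input tuples, with their local counts, and learns their degrees by Lemma~\ref{lem:sum}. The first machine that lists a piece is its \emph{owner}. The owner also lists all restrictions of the piece. So, for every $s$, it knows the weight of the piece and whether the piece is balanced.

\paragraph{2-HyperCube}
For every $s\in\mS$, each balanced piece of weight at least $\lambda$ is sent by its owner, together with its degree, to all cells of $s$ in which it lands.

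\paragraph{3-Lookups}
For a cell, let $A$ be the set of pieces it received, and let $D$ be the set of values that occur in the heavy pieces of $A$. A tuple $u$ over an edge $e$ is a \emph{candidate} of the cell if there is a piece $a\in A$ such that every value of $u$ occurs in $a$ or belongs to $D$.

Each machine lists its own input tuples with count $1$, and all other candidates of its cells with count $0$. By Lemma~\ref{lem:sum}, it learns which candidates are input tuples. Each cell then reports the join of its candidates that are input tuples.

\begin{example}
Under the shares of Example~\ref{ex:triangle}, the cell in which $t$ lands receives the pair $t[\{y,z\}]$, whose weight is at least $p^{2/3}$, and the heavy value $t[x]$. Its candidates therefore include all three sides of the triangle $t$.
\end{example}

\subsection{Correctness and Load Analysis}

\begin{theorem}\label{thm:main}
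Let $Q$ be a join query with a fixed hypergraph $\mH$ and at most $n$ input tuples, where $n\ge p^{1+1/\kappa}$. The algorithm takes five rounds, always computes the output of $Q$, and w.h.p.\ has load $\tO(n/p^{1/\kappa})$.
\end{theorem}

\begin{proof}
\emph{Correctness.} A cell joins subsets of the relations $R_e$, so it reports only output tuples. Conversely, let $t$ be an output tuple. Take $s$ and $L$ from Lemma~\ref{lem:shares}, and consider the cell $(h_x(t[x]))_{x\in V}$ of $s$. All pieces of $t$ are balanced and land in this cell, so those of weight at least $\lambda$ belong to $A$. Since $n\ge\lambda$, these include the heavy pieces of $t$. Hence $t[x]\in D$ for every $x\notin L$.

Let $e\in E$. If $e\cap L=\emptyset$, then all values of $t[e]$ belong to $D$. In particular $A$ is nonempty, and $t[e]$ is a candidate. Otherwise, let $f$ be a guard of $e$. The piece $t[f]$ has weight at least $s(f)\ge\lambda$, so it belongs to $A$. It supplies the values of $t$ on $e\cap L$, and $D$ supplies those on $e\setminus L$, so $t[e]$ is again a candidate. Every $t[e]$ is also an input tuple, so the cell reports $t$.

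\emph{Load.} The assumption on $n$ gives $p\le n/\lambda$, and $\lambda\le p$ gives $n/p\le n/\lambda$. Phase~1 uses Lemma~\ref{lem:sum} with $M=O(n/p)$, so its load is $\tO(n/\lambda)$ w.h.p.

By Lemma~\ref{lem:weight}, w.h.p.\ the set $A$ of every cell has total weight $\tO(n)$. Each piece in $A$ has weight at least $\lambda$, and each heavy one has weight at least $n$. Therefore
\[
|A|=\tO(n/\lambda)\qquad\text{and}\qquad|D|=\tO(1).
\]
A machine hosts $\tO(1)$ cells, so Phase~2 has load $\tO(n/\lambda)$. The number of candidates of a cell is at most
\[
|E|\cdot|A|\cdot(|V|+|D|)^{|V|}=\tO(n/\lambda).
\]
Thus Phase~3 uses Lemma~\ref{lem:sum} with $M=\tO(n/\lambda)$, and its load is also $\tO(n/\lambda)$ w.h.p. Finally, $n/\lambda<2n/p^{1/\kappa}$.
\end{proof}

\paragraph{Discussion}
Several cells may report the same tuple, which the model allows. To report each tuple exactly once, let Phase~3 also fetch the degrees of all restrictions of the candidates. This is one more parallel use of Lemma~\ref{lem:sum}, with $M=\tO(n/\lambda)$. A cell that finds $t$ can then repeat the construction in Lemma~\ref{lem:shares}. It reports $t$ only if it obtains its own share vector and $t$ lands in it.

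\section{Conclusion}

We have reproved the $\tO(n/p^{1/\kappa})$ load bound of Frisk, Fan and Koutris, with five rounds for every fixed query and all $n\ge p^{1+1/\kappa}$. The measure $\kappa$ enters through one induction, and the load follows from one bound on the total weight in a cell. We do not address their conjecture that the exponent $1/\kappa$ is optimal for tuple-based algorithms.

\appendix

\section{Missing Proofs}
\label{sec:missing}

The two facts below are standard, and~\cite{kjoin} uses their counterparts without proof. We include proofs to keep the paper self-contained.

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Let $X$ be the number of members of $B$ that land in the cell, and let $k\ge1$ be an integer. Fix $0\le j<k$ and members $a_1,\dots,a_j$ of $B$, not necessarily distinct, and condition on the event that all of them land in the cell. For $a\in B$, let $W$ be the set of $x\in U$ with $a[x]\in\{a_1[x],\dots,a_j[x]\}$. The conditioning does not affect the hashes of the other coordinates of $a$, so $a$ lands in the cell with conditional probability
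\[
\prod_{x\in U\setminus W}\frac1{\lfloor s_x\rfloor}\le\frac{2^{|U\setminus W|}}{s(U\setminus W)}.
\]
For a given $W$, there are at most $j^{|W|}$ possibilities for $a[W]$ (with $0^0=1$), and each is shared by at most $N/s(W)$ members of $B$. So the conditional expectation of $X$ is at most
\[
\sum_{W\subseteq U}j^{|W|}\,2^{|U\setminus W|}\,\frac N{s(U)}
=(j+2)^{|U|}\frac N{s(U)}
\le\mu,
\qquad\text{where }\mu=(k+1)^{|U|}\frac N{s(U)}.
\]
Multiplying by the probability of the conditioning event and summing over $(a_1,\dots,a_j)$ gives $\mathbb E[X^{j+1}]\le\mu\,\mathbb E[X^j]$. Hence $\mathbb E[X^k]\le\mu^k$, and Markov's inequality gives $\Pr[X>2\mu]\le2^{-k}$. Take $k=\lceil\gamma\log_2n\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Choose a fresh random function $h$ from keys to machines. In the first round, each machine sends each listed key $q$, with its count and the machine's own index, to machine $h(q)$. In the second round, $h(q)$ returns the total count and the least index to every machine that sent $q$.

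In the first round there are at most $pM$ messages, and at most $p$ of them have the same key. View the keys as tuples over a single variable with share $p$. Lemma~\ref{lem:hash} with $N=p(M+p)$, and a union bound over the machines, show that the load is $\tO(M+p)$ w.h.p. In the second round, each machine receives at most $M$ replies.
\end{proof}

\end{document}
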